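# Variance Reduced Distributed Nonconvex Optimization with Unknown Smoothness Matrices: The Price Is a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The det-MARINA method of Li, Karagulyan and Richtárik (2023) computes its matrix stepsize from the clients' smoothness matrices $L_1,\dots,L_n$. We remove this requirement and determine what its removal costs. Our method, cut-MARINA, is given only two scalars $\mu<\Lambda$. A single run achieves $\mathbb E\|\nabla f(\tilde x)\|^2_{\bar L^{-1}}\le\varepsilon^2$, where $\bar L=\frac1n\sum_iL_i$, for all valid choices of the $L_i$ with spectra in $[\mu,\Lambda]$. With $\kappa=\Lambda/\mu$ and initial gap $\Delta_0$, it uploads
$$O\Big(\log(nd\kappa)\,\frac{d\Delta_0}{\sqrt n\,\varepsilon^2}+d^2\log\kappa\Big)$$
numbers per client. After determinant normalization, the leading term can be smaller than that of det-MARINA by a factor close to $\sqrt\kappa$. We also prove a matching lower bound. In a polynomial range of the parameters, the optimal communication is $\Theta(d\Delta_0/(\sqrt n\varepsilon^2))$ when the matrices are known, and larger by a factor $\Theta(\log d)$ when they are not.

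## 1 Introduction

We consider the nonconvex problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\}.\tag{1}$$
Client $i$ can evaluate $f_i$ and $\nabla f_i$, and it talks to a server. Broadcasts by the server are free. The communication complexity is the number of scalars uploaded, averaged over the clients.

A matrix stepsize can reduce this cost considerably, but it has to fit the curvature of the $f_i$. Outside special models, global matrix bounds on the curvature are unavailable. Li et al. (2023) assume such bounds and list adaptive matrix stepsizes as an open direction.

### 1.1 Contributions

- **No matrices are needed (Theorem 1).** Our algorithm learns a stepsize and a separate compressor for each client. Its guarantee holds for all valid smoothness matrices at once. The overhead is a logarithmic factor and an additive $O(d^2\log\kappa)$, both independent of $\varepsilon$.
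- **The logarithm is necessary (Theorem 2).** A factor $\log d$ is lost even when the clients share one smoothness matrix and it is one of two known diagonal matrices. Thus Theorem 1 is optimal up to a constant in a polynomial range of the parameters (Corollary 2).
- **A better dependence on the matrices (Corollary 1).** Our leading term contains $\det(\bar L)^{1/d}$. The corresponding factor in the guarantee of det-MARINA with Rand-$\tau$ sketches is never smaller, and it can be $\kappa^{(d-1)/(2d)}$ times larger.

## 2 Background and motivation

### 2.1 Fixed matrix stepsizes

MARINA (Gorbunov et al., 2021) sends compressed gradient differences and, with probability $p$, exact gradients. det-MARINA combines it with the step $x^{k+1}=x^k-Dg^k$. Suppose that $f_i$ and $f$ have $L_i$- and $L$-Lipschitz gradients (Definition 1), and let $S$ be the unbiased sketch. Theorem 1 of Li et al. (2023) states that if
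$$D^{-1}\succeq\Big(1+\frac{1-p}{np}\,\lambda_{\max}\big(\mathbb E[SDS]-D\big)\,\frac1n\sum_i\lambda_{\max}(L_i)\lambda_{\max}(L^{-1}L_i)\Big)L,\tag{2}$$
then a uniformly chosen iterate among the first $K$ satisfies
$$\mathbb E\|\nabla f(\tilde x^K)\|^2_{D/\det(D)^{1/d}}\le\frac{2\Delta_0}{\det(D)^{1/d}K}.\tag{3}$$
Compression in the coordinates defined by $L_i$ is due to Safaryan et al. (2021), who also assume the matrices known. Our compressor has their form, with learned matrices.

### 2.2 Learning a preconditioner

Kunstner et al. (2023) search for a diagonal preconditioner with cutting planes. On strongly convex problems they match the best one up to a factor $\sqrt{2d}$. Gao et al. (2024) learn a matrix stepsize online for convex problems. For nonconvex problems, Xie et al. (2025) bound the rate of full-matrix AdaGrad by the trace of a smoothness matrix, with gradients measured in the Euclidean norm.

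We follow the cutting-plane idea, which faces an obstacle without convexity. For $h(x)=x_1x_2$, every matrix $\operatorname{diag}(t,1/t)$ with $t>0$ is a smoothness matrix. Hence the average of two valid stepsizes can be far too large, and an invalid stepsize need not be separated from the valid ones by a hyperplane.

We show that separation becomes possible, up to a logarithm, once a Hessian from a nearby point is subtracted. The proof turns Brandt's maximum-principle argument for Poisson's equation (Brandt, 1969; Gilbarg and Trudinger, 2001, §3.4) into a search procedure. We also borrow Hessian control variates (Gower et al., 2018), infrequent Hessian updates (Doikov et al., 2023), and the log-determinant potential (Byrd and Nocedal, 1989), which we use in follow-the-regularized-leader form.

### 2.3 Lower bounds

Peng et al. (2026) show that the factor $\sqrt n$ is necessary when component gradients are counted under scalar smoothness. Our lower bound counts communication and concerns adaptivity. It uses a hidden path (Vavasis, 1993; Bubeck and Mikulincer, 2020), gates in the spirit of Carmon et al. (2020), and the hardness of distributed Gaussian mean estimation (compare Braverman et al., 2016). The logarithm comes from the classical function $uv\log(u^2+v^2)$, whose pure second derivatives are bounded while its mixed derivative is not.

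### 2.4 Organization of the paper

Section 3 states the assumptions. Section 4 presents the algorithm and Section 5 the lower bound. Section 6 compares complexities, and Section 7 lists open problems. All proofs are in the Appendix.

## 3 Mathematical framework

We write $\|x\|_M^2=x^\top Mx$. A bar denotes the average over the clients.

**Assumption 1.** $f\ge f^\star$ for some $f^\star\in\mathbb R$. We set $\Delta_0=f(x^0)-f^\star$.

**Assumption 2.** Each $\nabla f_i$ is $\Lambda$-Lipschitz in the Euclidean norm, and $\Lambda$ is known.

The user also picks $\mu\in(0,\Lambda/2]$, and we set $\kappa=\Lambda/\mu$.

**Definition 1.** A function $h$ has an *$L$-Lipschitz gradient* if $\|\nabla h(x)-\nabla h(y)\|_{L^{-1}}\le\|x-y\|_L$ for all $x,y$. The matrix $L$ is *valid* for $h$ if, in addition, $\mu I\preceq L\preceq\Lambda I$. A tuple $(L_1,\dots,L_n)$ is valid if each $L_i$ is valid for $f_i$.

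Any tuple satisfying the assumptions of Li et al. (2023) is valid once $[\mu,\Lambda]$ contains its spectra. The interval may be very crude, since it affects communication only through $\log\kappa$.

## 4 Learning the matrix stepsize

### 4.1 Optimizing the matrix stepsize

Call $a\in\mathbb R^d$ a *certificate* for client $i$ if $\|a\|_{L^{-1}}\le1$ for every $L$ valid for $f_i$. The server keeps sets $\mathcal A_i$ of certificates and a list $\mathcal X$ of recorded points. It solves
$$\begin{aligned}\text{maximize}\quad&\log\det D+\frac1n\sum_i\log\det M_i+\frac1{\varepsilon^2}\sum_{x\in\mathcal X}\|\nabla f(x)\|_D^2\\ \text{subject to}\quad&0\prec M_i\preceq\mu^{-1}I,\quad\|a\|_{M_i}\le1\ \ (a\in\mathcal A_i),\quad0\prec D\preceq\Big(\frac1n\sum_iM_i^{-1}\Big)^{-1}.\end{aligned}\tag{P}$$
This program is convex (Fact 1) and has a unique solution. We denote the current solution by $(D^\circ,M_1,\dots,M_n)$ and put $B_i=M_i^{-1}$. The objective increases with $D$, so $D^\circ=\bar B^{-1}$. The last term of the objective enlarges the stepsize along the gradients of the recorded points.

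### 4.2 The algorithm

Given $\varepsilon>0$ and $p\in(0,1]$, set
$$N=\lceil4d\log\kappa\rceil,\qquad m=\lceil\kappa^2d^3/p\rceil,\qquad\theta=162\log(30m\kappa^3\sqrt d),$$
$$r=\frac{\varepsilon}{56\,\theta\,(1+1/(p\sqrt n))},\qquad\sigma=\frac{r\sqrt\mu}{\Lambda\sqrt d}.$$
Note that $\theta=O(\log(d\kappa/p))$. Let $\hat f_i(x)=\mathbb Ef_i(x+\sigma\xi)$ with $\xi\sim\mathcal N(0,I)$. Clients estimate values and Hessians of $\hat f_i$ by sampling (Appendix B.1).

**Algorithm 1 (cut-MARINA).** Start with empty $\mathcal A_i$ and $\mathcal X$. Solve (P), and set $D=D^\circ$ and $g^0=\nabla f(x^0)$. For $k=0,1,\dots$, until $|\mathcal X|=N$:

1. If $m$ divides $k$, each client uploads an estimate $H_i$ of $\nabla^2\hat f_i(x^k)$.
2. The server proposes a minimizer $s$ of $\langle g^k,s\rangle+\frac12s^\top\bar Hs$ subject to $\|s\|_{D^{-1}}\le r$.
3. Client $i$ sets $y_i=\nabla f_i(x^k+s)-\nabla f_i(x^k)-H_is$ and $r_i^2=\|s\|_{B_i}^2+r^2$. It tests
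$$\|y_i\|_{M_i}\le\theta r_i,\qquad f_i(x^k+s)-f_i(x^k)-\langle\nabla f_i(x^k),s\rangle-\tfrac12s^\top H_is\le\theta r_i^2.\tag{4}$$
4. If a test fails, the proposal is *rejected*. The first failing client uploads a certificate $a$ with $\|a\|_{M_i}^2\ge2$ (Lemma 2). The server adds it to $\mathcal A_i$ and solves (P). If now $D^\circ\not\succeq D/2$, it *resets* $D\leftarrow D^\circ$ and $g^k\leftarrow\nabla f(x^k)$. Return to step 2.
5. Otherwise set $x^{k+1}=x^k+s$ and draw $c_k\sim\operatorname{Be}(p)$.
6. If $c_k=0$, set $g^{k+1}=g^k+\bar Hs+\frac1n\sum_iB_i^{1/2}S_iM_i^{1/2}y_i$.
7. If $c_k=1$, set $g^{k+1}=\nabla f(x^{k+1})$. If moreover $\|g^{k+1}\|_D\le\varepsilon/2$, *record* $x^{k+1}$ in $\mathcal X$, solve (P), and set $D\leftarrow D^\circ$.

Return $\tilde x$ drawn uniformly from $\mathcal X$.

The sketches in step 6 are independent and are drawn from shared randomness:
$$S_i=\frac1{\tau_i}\sum_{l=1}^{J_i}\xi_{il}\xi_{il}^\top,\qquad\xi_{il}\sim\mathcal N(0,I),\qquad J_i\sim\operatorname{Poisson}(\tau_i),\qquad\tau_i=\frac{pd\,r_i^2}{3r^2}.$$
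Client $i$ uploads the $J_i$ numbers $\langle\xi_{il},M_i^{1/2}y_i\rangle$.

### 4.3 Convergence guarantees

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. There is an event of probability at least $1-\delta$ on which Algorithm 1 stops and*
$$\frac1N\sum_{x\in\mathcal X}\|\nabla f(x)\|^2_{\bar L^{-1}}\le\varepsilon^2\quad\text{for every valid tuple }(L_1,\dots,L_n).\tag{5}$$
*On this event at most $12nN$ proposals are rejected. With expectations restricted to the event, the number $K$ of iterations satisfies*
$$\mathbb EK\le448\,\theta\Big(1+\frac1{p\sqrt n}\Big)\frac{\Delta_0}{\varepsilon^2}+\frac{2N}p,\tag{6}$$
*and the expected communication per client is*
$$O\Big(\theta\Big(p+\frac1{\sqrt n}\Big)\frac{d\Delta_0}{\varepsilon^2}+d^2\log\kappa\Big).\tag{7}$$
*Each client makes $\tilde O(K+\operatorname{poly}(n,d,\kappa,1/p))$ evaluations, where $\tilde O$ hides a logarithm of these quantities and of $1/\delta$.*

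**Remark 1.** The choice $p=n^{-1/2}$ gives the bound in the abstract. The additive term in (7) is the cost of uploading $O(\log\kappa)$ dense matrices.

**Remark 2.** The proof uses validity only to bound differences of Hessians. Hence (5) still holds if $L_i$ is valid for $f_i$ minus an arbitrary quadratic function.

The same analysis gives a benchmark for known matrices.

**Proposition 1.** *If a valid tuple is known, a point with $\|\nabla f(x)\|_{\bar L^{-1}}\le\varepsilon$ can be found with expected communication $O(d+d\Delta_0/(\sqrt n\varepsilon^2))$ per client.*

## 5 The logarithm is necessary

In a *protocol*, randomness is shared and all uploads are public. Clients may compute arbitrarily, and may evaluate $(f_i,\nabla f_i)$ at points of their own choice, at most $2^{d/10}$ times in total. The public history determines the output and the next move, which is one of the following.

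- A client sends a real linear combination, with public coefficients, of values and partial derivatives that it evaluates at public points. This costs 1.
- A client sends one bit, which may depend on everything it knows. This costs 1.
- Each client may raise a flag, and the smallest flagged index, if any, is announced. This *poll* costs $\lceil\log_2(n+1)\rceil$.

The *cost per client* is the worst-case total cost divided by $n$. The model covers linear sketches, quantization, client sampling and local steps.

A protocol knows $\mu,\Lambda,\varepsilon$ and a number $T\ge\Delta_0/\varepsilon^2$. It *succeeds* for a valid tuple if $\|\nabla f(\tilde x)\|_{\bar L^{-1}}\le\varepsilon$ with probability at least $0.9$. Let $\mathsf C_{\rm known}$ be the least cost per client of a protocol that is given a valid tuple and succeeds for it on every instance. Let $\mathsf C_{\rm unknown}$ be the same quantity when the tuple is withheld. By rescaling $f$ and $x$, both depend only on $n,d,\kappa,T$.

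**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. If $d\ge C$, $n\le2^{d/10}$, $\kappa\ge\log^2d$ and $Cd\sqrt n\le T\le n/\log^2d$, then*
$$\mathsf C_{\rm unknown}\ge c\,\frac{dT\log d}{\sqrt n},\qquad\mathsf C_{\rm known}\ge c\,\frac{dT}{\sqrt n}.$$

**Remark 3.** The hard instances are bounded below and have two fixed diagonal matrices that are valid for every client. A protocol that is not told which one will be used has to succeed for both.

## 6 Complexities of the algorithms

### 6.1 Comparison with det-MARINA

As in Li et al. (2023), each method is judged in its own norm, normalized to determinant one. In that sense (5) gives accuracy $\tilde\varepsilon^2=\det(\bar L)^{1/d}\varepsilon^2$.

**Corollary 1.** *Fix a valid tuple and let $Q=\frac1n\sum_i\lambda_{\max}(L_i)L_i$. With $p=n^{-1/2}$, the bound (7) is*
$$O\Big(\log(nd\kappa)\,\frac{d\det(\bar L)^{1/d}\Delta_0}{\sqrt n\,\tilde\varepsilon^2}+d^2\log\kappa\Big).$$
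*Consider det-MARINA with Rand-$\tau$, any $\tau\le d/2$, any $p\le1/2$, and any $D$ satisfying (2). The communication needed to make the right side of (3) at most $\tilde\varepsilon^2$ is at least*
$$\frac{d\det(Q)^{1/(2d)}\Delta_0}{\sqrt n\,\tilde\varepsilon^2}.$$
*We always have $\det(Q)^{1/(2d)}\ge\det(\bar L)^{1/d}$. For $L_i=\operatorname{diag}(\Lambda,\mu,\dots,\mu)$ the ratio is $\kappa^{(d-1)/(2d)}$.*

When this ratio is close to one, det-MARINA has the better bound by the logarithmic factor, but it must be given the matrices.

### 6.2 The price of unknown matrices

**Corollary 2.** *Let $n,\kappa\le d^{O(1)}$, $\kappa\ge\log^2d$ and $d\sqrt n\log^2d\le T\le n/\log^2d$. For large $d$,*
$$\mathsf C_{\rm known}=\Theta\Big(\frac{dT}{\sqrt n}\Big),\qquad\mathsf C_{\rm unknown}=\Theta\Big(\frac{dT\log d}{\sqrt n}\Big).$$

## 7 Future work

i) Theorem 2 covers $T\le n/\log^2d$. We have not shown that the logarithm persists as $T\to\infty$ with $n$ and $d$ fixed. ii) Our results are theoretical. The method stores dense matrices and solves (P) repeatedly, and its certificate search takes time polynomial in $\kappa$. A search polynomial in $\log\kappa$ would be desirable. iii) We do not know whether the additive term in (7) is optimal.

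# Appendix

## A Basic facts

**Fact 1.** *For $M_i\succ0$ and $B_i=M_i^{-1}$, we have $\|y\|^2_{\bar B^{-1}}=\min\{\frac1n\sum_i\|y_i\|^2_{M_i}:\bar y=y\}$. In particular, $\bar B^{-1}$ is concave in $(M_1,\dots,M_n)$.*

*Proof.* The optimality conditions give $y_i=B_i\bar B^{-1}y$. A minimum of linear functions is concave. ∎

**Fact 2.** *For $X,Y\succ0$ let $\mathcal B(X,Y)=\operatorname{tr}(Y^{-1}X)-\log\det(Y^{-1}X)-d$. Then $\mathcal B\ge0$, and:*

1. *If $\|a\|_X^2\le\frac12\|a\|_Y^2$ for some $a\ne0$, then $\mathcal B(X,Y)\ge1/6$.*
2. *If $\|g\|_Y^2\le1/2$, then $\|g\|_X^2-\mathcal B(X,Y)\le\log2$.*

*Proof.* $\mathcal B$ is the sum of $\lambda-1-\log\lambda\ge0$ over the eigenvalues of $Y^{-1}X$. In case 1, some $\lambda\le1/2$ contributes at least $\log2-1/2>1/6$. In case 2, the left side equals $-\mathcal B(X,(Y^{-1}-gg^\top)^{-1})-\log(1-\|g\|_Y^2)$. ∎

**Fact 3.** *If $s$ minimizes $\langle g,s\rangle+\frac12s^\top Hs$ over $\|s\|_{D^{-1}}\le r$, the minimum is at most $-\frac r2\|g+Hs\|_D$.*

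*Proof.* By Moré and Sorensen (1983), there is $\lambda\ge0$ with $(H+\lambda D^{-1})s=-g$, $H+\lambda D^{-1}\succeq0$ and $\lambda(r-\|s\|_{D^{-1}})=0$. The minimum equals $-\frac12s^\top(H+\lambda D^{-1})s-\frac12\lambda r^2$, and $\|g+Hs\|_D=\lambda r$. ∎

**Fact 4.** *Let $\nabla h$ be $\Lambda$-Lipschitz and $\hat h(x)=\mathbb Eh(x+\sigma\xi)$. Then $|\hat h-h|\le\Lambda\sigma^2d/2$ and $\|\nabla\hat h-\nabla h\|\le\Lambda\sigma\sqrt d$. The Hessian of $\hat h$ is $(\Lambda/\sigma)$-Lipschitz, and $\pm\nabla^2\hat h\preceq L$ for every valid $L$.*

*Proof.* The first two bounds follow from smoothness and $\mathbb E\|\xi\|^2=d$. The third follows by testing the identity $\nabla^2\hat h(x)=\sigma^{-1}\mathbb E[\nabla h(x+\sigma\xi)\xi^\top]$ against two unit vectors. For the last, averaging preserves the inequality $|\langle\nabla h(x)-\nabla h(y),x-y\rangle|\le\|x-y\|_L^2$. ∎

**Fact 5** (Bobkov and Chistyakov, 2014). *Let $X_i$ be independent random vectors in $\mathbb R^k$ with bounded densities, and let $\mathsf M(X)$ be the essential supremum of the density of $X$. Then $\mathsf M(\sum_iX_i)^{-2/k}\ge e^{-1}\sum_i\mathsf M(X_i)^{-2/k}$.*

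We also use two standard bounds. A ball of radius $R$ in $\mathbb R^k$ has volume at most $(2\pi eR^2/k)^{k/2}$. A $q\times q$ standard Gaussian matrix has norm above $3\sqrt q$ with probability at most $e^{-q/2}$.

## B Analysis of cut-MARINA

### B.1 Technical lemmas

Put $\eta=\sigma/(4\kappa)$. For $h=f_i$, an *estimate* is a symmetric matrix within $\mu/4$ of $\nabla^2\hat h(x)$ in operator norm, or a number within $\mu\eta^2/16$ of $\hat h(x)$. Estimates are computed as (symmetrized) sample means of
$$\sigma^{-1}\big(\nabla h(x+\sigma\xi)-\nabla h(x)\big)\xi^\top\qquad\text{and}\qquad h(x+\sigma\xi)-\sigma\langle\nabla h(x),\xi\rangle.$$
The $(j,l)$ entry of the first is bounded by $\Lambda\|\xi\||\xi_l|$. The second is within $\Lambda\sigma^2\|\xi\|^2/2$ of $h(x)$. By Bernstein's inequality, failure probability $\delta'$ requires $O(\kappa^2d^3\log(2d/\delta'))$ samples for a Hessian and $\operatorname{poly}(d,\kappa)\log(2/\delta')$ for a value.

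Each client uses $\delta'=\delta/(2nj^2)$ for its $j$-th estimate. We analyze the idealized run in which every failed estimate is replaced by the exact quantity. It coincides with the true run with probability at least $1-\delta$, and this is the event in Theorem 1.

**Lemma 1.** *Let $R\ge\sigma$, $\ell=\log(30\kappa^2R/\sigma)$, $c\ge\mu$, $\|z_0-w\|\le R$ and $\|u\|=1$. Suppose that*
$$\big|u^\top\big(\nabla^2\hat h(z_0)-\nabla^2\hat h(w)\big)u\big|\ge160\,c\,\ell.$$
*Then $\operatorname{poly}(\kappa,R/\sigma)$ estimates suffice to find $a$ with $\langle a,u\rangle^2\ge4c$ and $\|a\|_{L^{-1}}\le1/2$ for every valid $L$.*

*Proof.* Let $b=160c$ and $\chi(z)=\pm(\hat h(z+z_0-w)-\hat h(z))$. Choose the sign so that $u^\top\nabla^2\chi(w)u\ge b\ell$; two estimates determine it. For $\alpha,\beta\ge0$ define
$$S(z,\alpha,\beta)=\frac14\sum_{j,l\in\{-1,1\}}jl\,\chi\big(z+(j\alpha+l\beta)u\big)=\frac14\int_{-\alpha}^{\alpha}\int_{-\beta}^{\beta}u^\top\nabla^2\chi\big(z+(t+t')u\big)u\,dt'\,dt,$$
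and let $Y=\nabla_z^2S$. Since $\|\nabla\chi\|\le\Lambda R$, we have $|S|\le\Lambda R\min(\alpha,\beta)$. Also,
$$\partial_\alpha^2S=\partial_\beta^2S=u^\top Yu.$$

The function $S$ combines eight values of $\hat h$ with coefficients $\pm1/4$. Hence $\pm Y\preceq2L$ for every valid $L$. A move of length $\eta$ in one of $z,\alpha,\beta$ changes $Y$ by at most $2\Lambda\eta/\sigma=\mu/2$. We can estimate $Y$ within $\mu/2$ and $S$ within $\mu\eta^2/8$.

*The barrier.* Let $U=\eta\lceil\kappa R/\eta\rceil\in[\kappa R,2\kappa R]$. On the points of $\eta\mathbb Z^2$ in the triangle $\alpha,\beta\ge0$, $\alpha+\beta\le U$, put
$$\phi(\alpha,\beta)=b\,\alpha\beta\Big(1+\log\frac U{\alpha+\beta}\Big),\qquad F=S-\phi,$$
with $\phi(0,0)=0$. At an interior point let $t=\alpha+\beta\ge2\eta$. The sum of $\phi$ over the four neighbours, minus $4\phi$, equals
$$b\Big[-2\alpha\beta\log\Big(1-\frac{\eta^2}{t^2}\Big)-\eta t\log\frac{t+\eta}{t-\eta}\Big]\le b\Big[\frac23\eta^2-2\eta^2\Big]=-\frac43b\eta^2.\tag{8}$$
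On the two axes $F=0$. On the hypotenuse $\phi\ge bU\min(\alpha,\beta)/2\ge|S|$, so $F\le0$ there. Everywhere $F\le\Lambda RU$. The integral formula and $1+\log(U/(2\eta))\le\ell-1$ give
$$F(w,\eta,\eta)\ge\eta^2(b\ell-\mu)-b\eta^2(\ell-1)>0.$$

*The search.* Start at $(w,\eta,\eta)$. At the current point compute an estimate $\tilde Y$ of $Y$.

- Suppose $\lambda_{\max}(\tilde Y)>2\mu$, with unit eigenvector $v$. The second difference of $F$ along $\eta v$ in the variable $z$ is at least $\mu\eta^2$. So one of the two moves $z\pm\eta v$ raises $F$ by at least $\mu\eta^2/2$.
- Otherwise, suppose $u^\top\tilde Yu>-b/2$. The second differences of $S$ in $\alpha$ and in $\beta$ are each at least $-(b/2+\mu)\eta^2$. By (8), those of $F$ sum to at least $(b/3-2\mu)\eta^2\ge2\mu\eta^2$. So one of the four grid neighbours raises $F$ by at least $\mu\eta^2/2$.

In either case, move to the candidate with the best estimated value. This raises $F$ by at least $\mu\eta^2/4$. Thus $F$ stays positive, and $(\alpha,\beta)$ stays in the interior. After at most $4\kappa RU/\eta^2$ moves, neither case applies.

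At that point $A=2\mu I-\tilde Y$ satisfies $u^\top Au\ge b/2$, and $0\preceq A\preceq2L+\frac52\mu I\preceq5L$ for every valid $L$. Take $a=Au/\sqrt{20\,u^\top Au}$. By the Cauchy–Schwarz inequality, $aa^\top\preceq A/20\preceq L/4$. Moreover, $\langle a,u\rangle^2\ge b/40=4c$. ∎

**Lemma 2.** *If client $i$ fails (4), it can find a certificate $a$ with $\|a\|_{M_i}^2\ge2$ using $\operatorname{poly}(d,\kappa,1/p)$ estimates. The certificate can be written with $O(d\log(d\kappa))$ bits.*

*Proof.* Write $|H|_i=\|M_i^{1/2}HM_i^{1/2}\|\le\|H\|/\mu$. By Fact 4 and the choice of $\sigma$, we have $\|\nabla\hat f_i-\nabla f_i\|_{M_i}\le r$ and $|\hat f_i-f_i|\le r^2/2$.

Suppose that $|\nabla^2\hat f_i-H_i|_i\le\theta-2$ on the segment $[x^k,x^k+s]$. Then the left sides of (4) are at most
$$(\theta-2)\|s\|_{B_i}+2r\qquad\text{and}\qquad\tfrac{\theta-2}2\|s\|_{B_i}^2+r\|s\|_{B_i}+r^2,$$
so both tests pass. Hence the bound is violated somewhere on the segment.

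Scanning the segment with spacing $\sigma/\kappa$, the client finds $z_0$ whose Hessian estimate $\tilde H$ has $|\tilde H-H_i|_i>\theta-4$. It then finds a unit vector $u$ with $|u^\top(\tilde H-H_i)u|>(\theta-4)c$, where $c=\|u\|_{B_i}^2\ge\mu$.

Let $w$ be the point where $H_i$ was computed. Since $D\preceq I/\mu$, every step has Euclidean length at most $r/\sqrt\mu$. Thus $\|z_0-w\|\le R:=mr/\sqrt\mu$. Here $R/\sigma=m\kappa\sqrt d$, so $\theta=162\ell$. The exact Hessians at $z_0$ and $w$ differ along $u$ by at least $(\theta-6)c\ge160c\ell$, and Lemma 1 applies. Its output satisfies $\|a\|_{M_i}\ge|\langle a,u\rangle|/\|u\|_{B_i}\ge2$.

Round $a$ to the grid $\sqrt{\mu/d}\,\mathbb Z^d$. This changes $\|a\|_{M_i}$ and every $\|a\|_{L^{-1}}$ by at most $1/2$, so the result is the required certificate. Since $\Lambda I$ is valid, $\|a\|\le\sqrt\Lambda$, which gives the bit count. ∎

**Lemma 3.** *At any time, let $N_{\rm rej}$ and $N_{\rm res}$ be the numbers of rejections and resets so far. For every valid tuple,*
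$$\frac1{\varepsilon^2}\sum_{x\in\mathcal X}\|\nabla f(x)\|_{\bar L^{-1}}^2+\frac{N_{\rm res}}{12}+\frac{N_{\rm rej}}{12n}\le N.$$

*Proof.* Let $\mathcal J$ be the objective of (P) and $V$ its optimal value. First-order optimality gives, for every feasible $(D',M')$,
$$\mathcal J(D',M')\le V-\mathcal B(D',D^\circ)-\frac1n\sum_i\mathcal B(M_i',M_i).\tag{9}$$
The feasible set only shrinks. After a rejection, the new solution has $\|a\|_{M_i'}^2\le1\le\frac12\|a\|_{M_i}^2$. By (9) and Fact 2, the optimal value drops by at least $1/(6n)$.

Split the run into phases at the moments when $D$ is assigned. Consider a phase with $j$ rejections, initial value $V$ and final value $V'$. Its matrix $D$ comes from the solution at the start of the phase.

- If the phase is unfinished, then $V'\le V-j/(6n)$.
- If it ends with a reset, (9) at the start of the phase also gives $V'\le V-1/6$. Averaging the two bounds, $V'\le V-1/12-j/(12n)$.
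- If it ends by recording $x$, let $(D',M')$ be the new solution and $\mathcal J$ the old objective. Then $\mathcal J(D',M')$ is at most $V-j/(6n)$, and also at most $V-\mathcal B(D',D)$. Average these bounds and apply Fact 2 with $g=\sqrt2\,\nabla f(x)/\varepsilon$:
$$V'=\mathcal J(D',M')+\tfrac12\|g\|_{D'}^2\le V-\frac j{12n}+\frac{\log2}2.$$

The initial value of (P) is $-2d\log\mu$. The point $(\bar L^{-1},L_1^{-1},\dots,L_n^{-1})$ is always feasible, and its value is at least $-2d\log\Lambda+\varepsilon^{-2}\sum_{x\in\mathcal X}\|\nabla f(x)\|^2_{\bar L^{-1}}$. Summing over the phases bounds the left side of the lemma by $2d\log\kappa+\frac N2\log2\le N$. ∎

### B.2 Proof of Theorem 1

Lemma 3 gives (5) at termination, as well as $N_{\rm rej}\le12nN$ and $N_{\rm res}\le12N$. It remains to bound $K$ and the costs.

Let $\mathcal F_k$ be the history up to the acceptance of the proposal in iteration $k$, before the coin and the sketches are drawn. Let $D_k$ and $e^k=g^k-\nabla f(x^k)$ be the values at that moment. The reset rule guarantees $\bar B\preceq2D_k^{-1}$. Together with (4) and Fact 1, this yields
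$$\frac1n\sum_ir_i^2\le3r^2,\qquad\|\bar y\|_{D_k}^2\le\frac2n\sum_i\|y_i\|_{M_i}^2\le6\theta^2r^2.\tag{10}$$

*Descent.* Average the second test in (4) and use Fact 3:
$$f(x^{k+1})\le f(x^k)-\frac r2\|g^k+\bar Hs\|_{D_k}+r\|e^k\|_{D_k}+3\theta r^2.$$
Since $\nabla f(x^{k+1})=g^k+\bar Hs-e^k+\bar y$, it follows that
$$f(x^{k+1})\le f(x^k)-\frac r2\|\nabla f(x^{k+1})\|_{D_k}+\frac{3r}2\|e^k\|_{D_k}+5\theta r^2.\tag{11}$$

*Variance.* For $z=M_i^{1/2}y_i$, the compound Poisson vector $S_iz$ has mean $z$ and covariance
$$\frac{\|z\|^2I+2zz^\top}{\tau_i}\preceq\frac{9\theta^2r^2}{pd}I.$$
So step 6 adds to $e^k$ a centred vector whose mean squared $D_k$-norm is at most
$$\frac{9\theta^2r^2}{npd}\operatorname{tr}(D_k\bar B)\le v:=\frac{18\theta^2r^2}{np}.$$
The error is set to zero whenever $c_k=1$ or $D$ changes. Hence $V_k=\mathbf 1_{\{k<K\}}\|e^k\|_{D_k}^2$ satisfies $V_0=0$ and
$$\mathbb EV_{k+1}\le(1-p)\big(\mathbb EV_k+v\,\mathbb P(k<K)\big).$$
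Let $K_t=\min(K,t)$. Summing gives $\sum_{k<t}\mathbb EV_k\le(v/p)\,\mathbb EK_t$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{k<K_t}\|e^k\|_{D_k}\le\frac{\sqrt{18}\,\theta r}{p\sqrt n}\,\mathbb EK_t.$$

*Number of iterations.* The event $\{k<K,\ \|\nabla f(x^{k+1})\|_{D_k}\le\varepsilon/2\}$ belongs to $\mathcal F_k$, and it leads to a record with probability $p$. So the expected number of such iterations is at most $N/p$. Summing (11) over $k<K_t$,
$$\frac{r\varepsilon}4\Big(\mathbb EK_t-\frac Np\Big)\le\Delta_0+7\theta r^2\Big(1+\frac1{p\sqrt n}\Big)\mathbb EK_t=\Delta_0+\frac{r\varepsilon}8\,\mathbb EK_t.$$
Letting $t\to\infty$ proves (6), and hence termination.

*Costs.* By (10), $\frac1n\sum_i\tau_i\le pd$. Steps 6 and 7 therefore cost at most $2pd\,\mathbb EK$ per client. The Hessians cost at most $d^2(1+\mathbb EK/m)\le d^2+pd\,\mathbb EK$. Initialization, resets and certificates cost at most $d(1+N_{\rm res}+N_{\rm rej}/n)\le25Nd$. This proves (7).

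A client makes $O(1)$ evaluations per proposal, computes at most $1+K/m$ Hessian estimates in step 1, and runs at most $12nN$ certificate searches. Since $m\ge\kappa^2d^3$, the bound on evaluations follows. ∎

### B.3 Proof of Proposition 1

Run the algorithm without (P) and without step 1. Fix $M_i=L_i^{-1}$, $D=\bar L^{-1}$, $H_i=0$, $\theta=N=1$ and $p=n^{-1/2}$. The tests (4) always pass, and the proof of (6) applies unchanged. The expected cost is at most $d+2pd\,\mathbb EK$. ∎

## C Analysis of the lower bound

Notation in this appendix is local. Constants in $O(\cdot)$ are absolute, and $d$ is large.

### C.1 Estimating a Gaussian sum

**Lemma 4.** *Let $0<\eta\le1/32$ and $n'\ge2\log(1/\eta)$. Suppose that $n'$ clients hold independent $Z_i\sim\mathcal N(0,I_k)$. They use bits, polls and public linear measurements of the $Z_i$, with total cost at most $\eta^2n'k$. Then any public output is within distance $\eta\sqrt{n'k}$ of $\sum_iZ_i$ with probability at most $(32\eta)^k$.*

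*Proof.* Fix the shared randomness, and let $J=\lfloor\eta^2n'k\rfloor$. Pad the answers to the bits and polls to a binary string of length $J$.

For each string $\mathsf s$, run the protocol as if these answers were $\mathsf s$, and condition on the outcomes of the linear measurements. The $Z_i$ are then independent standard Gaussians on affine subspaces whose codimensions sum to at most $J$. The output is fixed. The event that the true answers are $\mathsf s$ is a product event, with conditional probability $P_{\mathsf s}=\prod_iP_i$. We have $\sum_{\mathsf s}\mathbb EP_{\mathsf s}=1$.

The cases with $P_{\mathsf s}<2^{-J}\eta^k$ contribute at most $\eta^k$ in total. In the other cases $P_{\mathsf s}\ge e^{-n'k}$, and we condition also on the product event.

Add to each $Z_i$ an independent standard Gaussian $Z_i'$ on its measured directions. The density of $Z_i+Z_i'$ is at most $(2\pi)^{-k/2}/P_i$. Fact 5 and the AM–GM inequality give
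$$\mathsf M\Big(\sum_i(Z_i+Z_i')\Big)^{-2/k}\ge\frac{2\pi}e\sum_iP_i^{2/k}\ge2\pi n'e^{-3}.$$
By Markov's inequality, $\|\sum_iZ_i'\|\le2\eta\sqrt{n'k}$ with probability at least $3/4$. The volume bound for radius $3\eta\sqrt{n'k}$ now shows that the conditional success probability is at most $\frac43(3e^2\eta)^k$. Finally, $\eta^k+\frac43(3e^2\eta)^k\le(32\eta)^k$. ∎

### C.2 The hard instance

Let $q=\lfloor(d-1)/3\rfloor$ and $x=(t,z,u,v)\in\mathbb R\times(\mathbb R^q)^3$. The functions ignore any remaining coordinates. Let $E\ge1$ be an integer with $G:=qE\le\sqrt n/\log q$, and put $\rho=10^{-3}$. Fix a smooth $\beta$ that equals 1 on $(-\infty,1/2]$, equals 0 on $[1,\infty)$, and has $\beta'<0$ in between.

The instance has a hidden tube in the variables $(t,z)$. The tube passes through $G$ gates, and the key to each gate is a sum of vectors held by the clients.

*Private data.* Client $i$ has independent standard Gaussian $q\times q$ matrices $Z_i^1,\dots,Z_i^E$. Set
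$$Z_i(t)=\frac1{\sqrt q}\sum_{l=1}^E\beta\Big(\frac{|t-8ql|}{4q}\Big)Z_i^l,\qquad W(t)=\frac1{\sqrt n}\sum_iZ_i(t),\qquad\omega(u,v)=\beta\Big(\frac{\log(\|u\|^2+\|v\|^2)}{\log q}\Big).$$
At most one term of $Z_i(t)$ is nonzero, and $\omega(0,0)=1$.

*Gates.* For $k=(l-1)q+j$ with $1\le j\le q$, let $t_k=8ql-2q+3j$. The windows $|t-t_k|\le1$ are disjoint. Let $\nu(t)$ be a fixed smooth curve in the unit ball that equals the $j$-th basis vector on window $k$. On that window,
$$W(t)\nu(t)=w_k:=\frac1{\sqrt{nq}}\sum_i(\text{column }j\text{ of }Z_i^l).$$
Let $\hat w_k$ be the nearest point to $w_k$ in $\frac\rho{4\sqrt q}\mathbb Z^q$, so that $\|\hat w_k-w_k\|\le\rho/8$. Define
$$\Gamma(t,v)=1-\sum_{k=1}^G\beta(|t-t_k|)\big[1-\beta(\|v-\hat w_k\|/\rho)\big]\in[0,1].$$

*The path.* Let $b_0=0$, and let $b_1,\dots,b_G$ be independent and uniform in the ball of radius 8 in $\mathbb R^q$. The smooth curve $\gamma(t)$ moves along the segment from $b_{k-1}$ to $b_k$ while $|t-t_k|\le1/4$, and rests otherwise. We take $\nu$ and $\gamma$ with first and second derivatives $O(1)$.

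Let $t_{\rm end}=8q(E+1)$. Let $\varphi$ be smooth and nondecreasing, with $\varphi',\varphi''=O(1)$. We take it to be zero for $t\le-3$, to have slope 3 on $[-2,t_{\rm end}]$, and to be constant for $t\ge t_{\rm end}+1$. Thus $\varphi=O(G)$.

*The functions.* Let $\psi(y)=\sqrt{q^2+q\|y\|^2}-q$ and $\chi=\beta(\|z-\gamma(t)\|)$. Choose a small absolute constant $c_1>0$, and then a large one $A$. Define
$$\Phi=A\Big[\sqrt{1+t^2}+c_1\sqrt{1+\|z\|^2}-\varphi(t)\,\chi\,\Gamma(t,v)+\psi(u-\nu(t))\Big]+\tfrac12\|v\|^2,$$
$$f_i=\Phi-\sqrt n\,\omega\,\langle v,Z_i(t)u\rangle,\qquad f=\Phi-\Psi,\qquad\Psi=\omega\,\langle v,W(t)u\rangle.$$
The starting point is $x^0=0$.

Let $\mathcal E$ be the event that $\|Z_i(t)\|\le3$ and $\|W(t)\|\le3$ for all $i$ and $t$. It fails with probability at most $(n+1)Ee^{-q/2}=o(1)$.

**Lemma 5.** *On $\mathcal E$ the following hold, for an absolute constant $C_0$.*

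1. *$f(0)-\inf f=O(G)$.*
2. *Let $\lambda=C_0\sqrt n/\log q$. Let $L^u$ be diagonal, with entries $\lambda\log^2q$ on the block $u$ and $\lambda$ elsewhere, and define $L^v$ likewise. Every $f_i$ has an $L$-Lipschitz gradient for each $L\in\{L^u,\,L^v,\,C_0\sqrt n\,I\}$.*
3. *If $\|\nabla f(x)\|\le\rho/8$, then $\|z-b_G\|\le1$.*

*Proof.* With $R=\|(u,v)\|$, we have $\|\nabla\omega\|=O(1/(R\log q))$ and $\|\nabla^2\omega\|=O(1/(R^2\log q))$. Also $\omega=0$ for $R\ge\sqrt q$. When $\|u\|\le\sqrt q$, the vector $y=u-\nu(t)$ satisfies $\psi(y)\ge\|y\|^2/3$ and $\|\nabla\psi(y)\|\ge\|y\|/2$.

*Part 1.* We have $f(0)\le O(1)$ and $\varphi\chi\Gamma=O(G)$. On the support of $\omega$,
$$A\psi(y)+\tfrac12\|v\|^2-\Psi\ge\tfrac A3\|y\|^2-\tfrac92\|u\|^2\ge-9.$$
Elsewhere the left side is nonnegative.

*Part 2.* Since $\|\nabla\psi\|\le\sqrt q\le G$ and $\|\nabla^2\psi\|\le1$, we have $\|\nabla^2\Phi\|=O(G)$. In the Hessian of $\omega\langle v,Z_i(t)u\rangle$, each term containing a derivative of $\omega$ is $O(1/\log q)$. Each term containing a derivative in $t$ is $O(q^{-1/2})$. Only the mixed block $\omega Z_i(t)$ remains. So for every direction $h$,
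$$|h^\top\nabla^2f_i\,h|\le O\Big(\frac{\sqrt n}{\log q}\Big)\|h\|^2+6\sqrt n\,\|h_u\|\|h_v\|.$$
Now use $2\|h_u\|\|h_v\|\le\alpha\|h_u\|^2+\alpha^{-1}\|h_v\|^2$ with $\alpha=\log q$, $1/\log q$ and $1$. This gives $\pm\nabla^2f_i\preceq L$ for the three matrices, which implies the claim.

*Part 3.* We first locate $u$ and $v$. We have $\|\nabla_u\Psi\|\le4\|v\|$ and $\|\nabla_v\Psi\|\le4\|u\|$. If $\|u\|>\sqrt q$, then $\nabla_uf=A\nabla\psi(y)$ has norm above 1. So $\|u\|\le\sqrt q$, and $\|y\|\le2(1+4\|v\|)/A$. Next,
$$\nabla_vf=v-\nabla_v\Psi+\zeta(v-\hat w_k),$$
where $\zeta\ge0$, and $\zeta=0$ unless $t$ lies in some window $k$ and $\|v-\hat w_k\|\le\rho$. Whether or not $\zeta$ vanishes, $\|v\|\le5+4\|y\|$. For large $A$, the two inequalities give $\|v\|\le6$ and $\|y\|\le50/A$. In particular, $\omega=1$ near $x$.

If $t$ lies in window $k$, then
$$(1+\zeta)\|v-\hat w_k\|\le\|W(t)y\|+\|w_k-\hat w_k\|+\|\nabla_vf\|\le\frac{150}A+\frac\rho4<\frac\rho2.$$
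Hence $\Gamma=1$ and $\nabla\Gamma=0$ at $x$. The same is true when $t$ lies in no window.

Differentiate $f$ along $(1,\gamma'(t),\nu'(t),0)$. Along this direction $\chi$ and $\psi(y)$ have zero derivative, and $\Psi$ has derivative $O(1)$. Together with the bound on $\nabla_zf$, we obtain
$$\Big|\frac t{\sqrt{1+t^2}}-\varphi'(t)\chi\Big|\le O\Big(c_1+\frac1A\Big)\le0.1,\qquad\Big\|\frac{c_1z}{\sqrt{1+\|z\|^2}}-\varphi(t)\nabla_z\chi\Big\|\le\frac1A.\tag{12}$$

- Suppose $t\le2$. Then $\gamma(t)=0$, so $-\varphi\nabla_z\chi$ is a nonnegative multiple of $z$. The second inequality forces $\|z\|\le1/2$, and so $\chi=1$. But $t/\sqrt{1+t^2}-\varphi'(t)\le-0.8$, which contradicts the first.
- Suppose $2<t\le t_{\rm end}$. The first inequality gives $\chi\in[1/4,1/2]$. There $\|\nabla_z\chi\|$ is at least a positive constant depending only on $\beta$. Since $\varphi(t)\ge12$, this contradicts the second.

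So $t>t_{\rm end}$ and $\gamma(t)=b_G$. The first inequality of (12) then gives $\chi>0$. ∎

### C.3 Proof of Theorem 2

Take a protocol whose cost per client is at most $\rho^2qG/32$. Fix its randomness, and enforce its budgets on all inputs. Between two moves, order the evaluations by client. Say that an evaluation *hits gate $k$* if $\|v-\hat w_k\|\le\rho$. We show in two steps that the output satisfies $\|z-b_G\|\le1$ with probability $o(1)$.

*Step 1: gates cannot be skipped.* Fix $k$, and consider the modified oracle that omits the term $\varphi\chi\Gamma$ whenever $t\ge t_k-1/4$. The run with this oracle is independent of $b_k,\dots,b_G$. Let $\Pi_k$ be the polygonal line through these points. The two oracles agree at every evaluation that misses gate $k$ and has $\operatorname{dist}(z,\Pi_k)>1$.

A fixed $z$ is within distance 1 of a given segment of $\Pi_k$ with probability at most $9\cdot2^{-q}$. Indeed, $z$ must then be within distance 2 of one of nine equally spaced points of the segment. Each of these gives weight at least $1/2$ to one endpoint. Given the other endpoint, that endpoint must lie in a ball of radius 4. The bound also holds for the single point $\Pi_G$.

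Take a union bound over $k$, the segments, the evaluations and the output. The probability that the output has $\|z-b_G\|\le1$ while some gate is never hit is at most $9G^2(2^{d/10}+1)2^{-q}=o(1)$.

*Step 2: not all gates are hit.* Fix $b_1,\dots,b_G$. By comparing volumes, a ball of radius $\rho$ contains at most $19^q$ points of the lattice $\frac\rho{4\sqrt q}\mathbb Z^q$.

An *advice string* specifies, for each gate, a client, the index of one of its evaluations, and an index among the lattice points within distance $\rho$ of the $v$-part of that evaluation. It is *correct* if, for every $k$, it identifies the first hit of gate $k$ and the point $\hat w_k$. If all gates are hit, a correct string exists. The number of strings is at most $(n2^{d/10}19^q)^G\le38^{qG}$.

For a fixed string, make the matrices of the named clients public and simulate the protocol as follows. The state of a named client is now public. So when a named evaluation occurs, everyone can compute the indicated lattice point and adopt it as $\hat w_k$. Until then, evaluations are answered with $\beta(\|v-\hat w_k\|/\rho)$ replaced by zero. If the advice is correct, this simulation reproduces the true run.

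Condition on the matrices of the named clients. At least $n-G\ge n/2$ clients remain; call their number $n'$. They hold independent standard Gaussian inputs of dimension $qG$. In the simulation, every real message is a public affine function of the sender's input. The total cost is at most $(\rho/4)^2n'qG$.

If the advice is correct, the vectors $\sqrt{nq}\,\hat w_k$ determine the sum of the remaining inputs within distance $\frac\rho8\sqrt{nqG}\le\frac\rho4\sqrt{n'qG}$. By Lemma 4 with $\eta=\rho/4$, this has probability at most $(8\rho)^{qG}$. So all gates are hit with probability at most $(304\rho)^{qG}=o(1)$.

*Conclusion.* Set $\mu=\lambda$, $\Lambda=\kappa\lambda$ and $\varepsilon^2=\rho^2/(128\lambda)$. On $\mathcal E$, the tuples $L_i\equiv L^u$ and $L_i\equiv L^v$ are both valid. A protocol that succeeds for both has, with probability at least $0.8$,
$$\|\nabla f(\tilde x)\|^2\le\lambda\Big(\|\nabla f(\tilde x)\|^2_{(L^u)^{-1}}+\|\nabla f(\tilde x)\|^2_{(L^v)^{-1}}\Big)\le\frac{\rho^2}{64}.$$
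By Lemma 5, this contradicts the two steps. Hence its cost per client exceeds $\rho^2qG/32$.

Lemma 5 also gives $\Delta_0/\varepsilon^2\le C_1G\sqrt n/\log q$ for an absolute constant $C_1\ge1$. Choose $E=\lfloor T\log q/(C_1q\sqrt n)\rfloor$. The assumptions on $T$ ensure $E\ge1$ and $G\le\sqrt n/\log q$. Then $\Delta_0/\varepsilon^2\le T$ and $qG=\Omega(dT\log d/\sqrt n)$, which proves the first bound.

For the second bound, give the protocol the tuple $L_i=\mu I$ with $\mu=C_0\sqrt n$, and set $\varepsilon^2=\rho^2/(64\mu)$. Now $\Delta_0/\varepsilon^2\le C_1G\sqrt n$, and we take $E=\lfloor T/(C_1q\sqrt n)\rfloor$. ∎

## D Proofs of the corollaries

### D.1 Proof of Corollary 1

The first bound is (7) after substitution. For Rand-$\tau$ we have $\mathbb ES^2=(d/\tau)I$, so
$$\lambda_{\max}(\mathbb E[SDS]-D)\ge\Big(\frac d\tau-1\Big)\frac{\operatorname{tr}D}d\ge\Big(\frac d\tau-1\Big)\det(D)^{1/d}.$$
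Since $\lambda_{\max}(L^{-1}L_i)L\succeq L_i$, taking determinants in (2) gives
$$\det(D)^{-2/d}\ge\frac{1-p}{np}\Big(\frac d\tau-1\Big)\det(Q)^{1/d}.$$
The bound (3) requires $2\Delta_0/(\det(D)^{1/d}\tilde\varepsilon^2)$ iterations. Each costs $pd+(1-p)\tau\ge2\sqrt{p(1-p)d\tau}$ in expectation. The product is at least
$$4(1-p)\sqrt{d(d-\tau)/n}\,\det(Q)^{1/(2d)}\Delta_0/\tilde\varepsilon^2,$$
which gives the second bound. Finally, $Q\succeq\frac1n\sum_iL_i^2\succeq\bar L^2$. In the example, $Q=\Lambda\bar L$. ∎

### D.2 Proof of Corollary 2

The lower bounds are Theorem 2. For the upper bounds, we run Algorithm 1 with $p=n^{-1/2}$ as a protocol.

Exact gradients, sketches and the Hessian estimates of step 1 consist of linear combinations with public coefficients. The tests take one poll per proposal, and certificates are sent as bits by Lemma 2. Since $\lceil\log_2(n+1)\rceil/n=O(p)$, the expected cost per client is
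$$O\big(\theta\,dT/\sqrt n+d^2\log^2(nd\kappa)\big)=O\big(dT\log d/\sqrt n\big).$$
Use accuracy $\varepsilon/10$ and $\delta=0.01$. Abort if the cost or the number of iterations exceeds 100 times its expected bound, or if more than $12nN$ proposals are rejected. By Markov's inequality, the protocol succeeds with probability at least $0.9$ for each valid tuple. On the event of Theorem 1 it makes polynomially many evaluations in $d$, so enforcing the evaluation budget does not affect this probability.

The same truncation applied to Proposition 1 bounds $\mathsf C_{\rm known}$. ∎
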